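# Actions Not Taken

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who experiments sees only the outcome of the action she takes. We ask what her preferences over plans of action imply about the value of also seeing, after each period, the outcomes of the other actions. If her beliefs are exchangeable, this value vanishes as she becomes patient. Other beliefs, generating exactly the same preferences, can make it large. When the distribution of each action is known, we characterize the long-run forecasts that such beliefs allow: they must have the right average marginals, and their mean entropy must be at least the expected surprisal of the period's rarest outcome. This yields the exact identified set for the patient value of forgone outcomes, for every prior. With two coins that every plan experiences as fair and independent over time, the highest success rate under full feedback is $0.88997\ldots$; with three coins it is $1$.

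*Key words:* Bandit problems; forgone outcomes; strong exchangeability; partial identification; entropy.

## 1 Introduction

An outcome is *forgone* if it would have resulted from an action that the decision maker (DM) did not take. Bandit problems hide these outcomes, but they can often be obtained afterwards at a price. A lender can buy the records of the applicants it rejected, and a firm can commission a report on the project it declined. Suppose we know how the DM ranks all strategies in the bandit problem. What can we say about the value she places on such information?

Piermont and Teper (2016) provide the setting for this question. They show that preferences over *plans of action* identify the process governing outcomes up to a relation they call *SEE-equivalence*. Under a symmetry axiom, the equivalence class contains a unique *strongly exchangeable* process. They also note that it may contain processes that are not exchangeable. For a patient DM with exchangeable beliefs, forgone outcomes are worthless, since she can learn everything of use by experimenting. The following example shows how different the other members of the class can be.

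Three coins are tossed each period, and the DM wins if the coin she picked lands heads. The first period is uniform over the six triples in which the coins do not all agree. In each such triple one coin is the *odd one out*. Today's odd coin lands heads tomorrow. With probability $\frac12$ it is the only head, and otherwise exactly one of the other two, chosen at random, joins it.

This Markov chain is stationary. Reversing all three of today's coins does not change which is odd, so each of today's coins is fair and independent of the entire future. By induction, every plan that observes one coin per period sees independent fair tosses. The DM therefore ranks plans exactly as if all tosses were independent. Yet if she is shown the forgone outcomes, she wins in every period after the first.

This paper determines how far the phenomenon goes, in three steps. First, suppose each action $a$ appears to be i.i.d. with a known distribution $p_a$. Theorem 1 characterizes the long-run distributions of the forecasts of a DM who sees all past outcomes. Apart from having the right average marginals, they obey one restriction:

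$$\text{mean entropy of the forecast}\ \geq\ \mathbb E\Big[\max_a\log\frac1{p_a(\omega_a)}\Big],$$

where $\omega_a$ is the outcome of action $a$. Second, Theorem 2 allows an arbitrary prior over the $p_a$. It shows that the identified set for the patient value of forgone outcomes is an interval, whose upper end is computed from a finite-dimensional program. The interval is a single point only in degenerate cases (Proposition 3). Third, Theorem 4 extends both theorems to several actions per period and to logical restrictions across actions.

The difficult part is that the inequality is sufficient. The process must reproduce the probability of every observable history *exactly*. In the example, this is achieved by letting the future choose how today's coins are correlated. We show that this device cannot reach the bound in general, and give a different construction that does.

Section 2 sets up the framework. Sections 3 and 4 treat forecasts and values, and Section 5 treats richer feedback. Section 6 discusses the literature and the interpretation of the results. The main proofs are in the appendices.

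## 2 Technical Framework

Let $\mathcal A$ be the finite set of available actions. Action $a$ has a finite set of outcomes $S_a$, and $u$ is a utility index over outcomes. Let $\Omega=\prod_aS_a$. A *process* is a probability $\zeta$ over sequences $(s_1,s_2,\ldots)\in\Omega^{\mathbb N}$, where $s_{n,a}$ is the outcome of action $a$ in period $n$.

Logarithms are in base 2. We write $H$ for entropy, $\|\cdot\|$ for total variation distance, and $e_z$ for the point mass at $z$. Spaces of probabilities carry the weak* topology.

### 2.1 Histories and Equivalent Processes

A *history* $h=(a_1,x_1,\ldots,a_T,x_T)$ is identified with the event $\{s_{n,a_n}=x_n\text{ for all }n\le T\}$. A *profile* is an element $p=(p_a)_a$ of $\mathcal P=\prod_a\Delta(S_a)$. Put $p(h)=\prod_{n\le T}p_{a_n}(x_n)$.

**Definition.** *For a prior $\theta\in\Delta(\mathcal P)$, let $\mathcal C(\theta)$ be the set of processes such that*
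$$\zeta(h)=\int p(h)\,d\theta(p)\quad\text{for every history }h.$$
*Write $\mathcal C(p)$ when $\theta=e_p$.*

One member of $\mathcal C(\theta)$ draws $p$ from $\theta$ and then draws all outcomes independently. This is the strongly exchangeable process, and $\mathcal C(\theta)$ is its SEE-equivalence class. By Theorem 7 of Piermont and Teper (2016), these are exactly the classes revealed by subjective expected experimentation (SEE) preferences that satisfy their symmetry axiom.

A *plan* chooses an action, possibly at random, after each history. The probability that it generates $h$ is $\zeta(h)$ times a factor that depends only on the plan and $h$. Hence all members of $\mathcal C(\theta)$ assign the same value to every plan.

### 2.2 Forecasts and Couplings

Under *full feedback*, the DM observes all of $s_n$ at the end of period $n$. Her *forecast* for period $n$ is
$$F_n=\zeta(s_n\in\cdot\mid s_1,\ldots,s_{n-1})\in\Delta(\Omega).$$
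Let $\Lambda_T(\zeta)\in\Delta(\Delta(\Omega))$ be the average of the distributions of $F_1,\ldots,F_T$.

Let $\Pi(p)$ be the set of *couplings* of $p$, that is, the distributions on $\Omega$ with marginals $p_a$. The largest probability that a coupling can assign to $\omega$ is
$$m_p(\omega)=\max_{Q\in\Pi(p)}Q(\omega)=\min_ap_a(\omega_a).\tag{1}$$
To attain the last expression, put that mass on $\omega$ and couple what remains of the marginals arbitrarily.

## 3 Attainable Forecasts

**Definition.** *A distribution $\Lambda\in\Delta(\Delta(\Omega))$ is **attainable** at $p$ if $\Lambda_T(\zeta)\to\Lambda$ for some $\zeta\in\mathcal C(p)$.*

**Theorem 1** (Attainable Forecasts). *Let $Q=\int F\,d\Lambda(F)$. Then $\Lambda$ is attainable at $p$ if and only if $Q\in\Pi(p)$ and*
$$\int H(F)\,d\Lambda(F)\ \ge\ \mathbb E_Q\Big[\log\frac1{m_p(\omega)}\Big].\tag{ENT}$$
*Moreover, $\Lambda_T(\zeta)$ satisfies both conditions for every $T$ and every $\zeta\in\mathcal C(p)$.*

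*Proof.* In Appendix B. ■

It is useful to read (ENT) as a budget. Define
$$I(\Lambda)=H(Q)-\int H\,d\Lambda,\qquad \kappa_p(Q)=\mathbb E_Q\Big[\log\frac{m_p(\omega)}{Q(\omega)}\Big].$$
The first quantity is the information that the forecast carries about the period's outcomes. Condition (ENT) says that $I(\Lambda)\le\kappa_p(Q)$. So up to $\kappa_p(Q)$ bits of predictability per period can be hidden from all plans, and these bits can concern any feature of the outcomes.

The three-coin process has a special property: for $n\le T$, the distribution of $s_n$ given $s_{n+1},\ldots,s_T$ lies in $\Pi(p)$. Call such a process *backward*. Backward processes do not suffice for Theorem 1.

**Remark 1.** *Suppose $\zeta$ is backward, $\Lambda_T(\zeta)\to\Lambda$, and the mean $Q$ of $\Lambda$ is an extreme point of $\Pi(p)$. Then $\Lambda=e_Q$.*

Indeed, average the distributions of the backward conditionals over $n\le T$. The result is supported on $\Pi(p)$. It has the same mean as $\Lambda_T(\zeta)$ and, by the chain rule, the same mean entropy. Since $Q$ is extreme, it converges to $e_Q$. Thus $\int H\,d\Lambda=H(Q)$, and strict concavity gives $\Lambda=e_Q$.

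For example, take two coins that each land heads with probability $\frac13$, and let $Q$ be the coupling in which they never both do. This coupling is extreme, so backward processes hide nothing at $Q$. Theorem 1 allows $\kappa_p(Q)=\frac13$ of a bit.

Our construction works as follows. Cut time into slots of $L$ periods. A typical slot content $z$ is about $2^{L\kappa_p(Q)}$ times more likely under a suitable product of couplings than under $Q^{\otimes L}$. As far as any plan can tell, then, the occurrences of $z$ could be a sparse random sample from a much larger set of occurrences. A hash of such a sample is nearly uniform, whatever the larger set is, so fixing its value is nearly unobservable. We fix one hash for each $z$, in succession, and repair the remaining error exactly. The hash values describe forecasts for later periods.

Theorem 1 also gives the least amount of randomness compatible with the DM's preferences.

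**Corollary 1.1.** *The minimum over $\zeta\in\mathcal C(p)$ of $\liminf_T\frac1TH(s_1,\ldots,s_T)$ is*
$$\int_0^\infty\max_a\,p_a\big(\{x:p_a(x)<2^{-t}\}\big)\,dt.$$

*Proof.* In Appendix B. ■

## 4 The Value of Forgone Outcomes

Fix a prior $\theta$ and a discount factor $\delta\in(0,1)$, and normalize discounted utility by $1-\delta$. Let $U_\delta(\theta)$ be the value of the best plan. Under full feedback there is no reason to experiment, so the DM's value is
$$W_\delta(\zeta)=(1-\delta)\sum_{n\ge1}\delta^{n-1}\,\mathbb E[g(F_n)],\qquad g(F)=\max_a\mathbb E_F[u(\omega_a)].$$

**Definition.** *The **premium** of $\zeta\in\mathcal C(\theta)$ is $\lim_{\delta\to1}\big(W_\delta(\zeta)-U_\delta(\theta)\big)$, when the limit exists.*

Let $v(p)=\max_a\mathbb E_{p_a}[u]$, and let
$$V(p)=\max\Big\{\mathbb E[u(\omega_{\hat a})]\ :\ \operatorname{law}(\omega)\in\Pi(p),\ \ H(\omega\mid\hat a)\ge\mathbb E\Big[\log\frac1{m_p(\omega)}\Big]\Big\}.\tag{2}$$
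The maximum is over joint distributions of an action $\hat a$ and an outcome vector $\omega$. The objective is linear, and the feasible set is compact and convex.

**Theorem 2** (Identified Set). *Let $\theta\in\Delta(\mathcal P)$ and $\Gamma(\theta)=\int(V-v)\,d\theta$.*

1. *For every $\zeta\in\mathcal C(\theta)$ and every $\delta$, we have $U_\delta(\theta)\le W_\delta(\zeta)\le\int V\,d\theta$.*
2. *Every exchangeable member of $\mathcal C(\theta)$ has premium $0$.*
3. *The set of premia of members of $\mathcal C(\theta)$ is exactly $[0,\Gamma(\theta)]$. Every point of $[0,\Gamma(\theta))$ is the premium of a stationary member.*

*Proof.* In Appendix B. ■

Consider two fair coins, with utility $1$ for heads and $0$ for tails. Here $m_p\equiv\frac12$, so the constraint in (2) is $H(\omega\mid\hat a)\ge1$. If the chosen coin lands heads with probability $w$, the other does so with probability $1-w$. Hence $H(\omega\mid\hat a)\le2H(w,1-w)$. Equality holds when $\hat a$ is uniform and, given $\hat a$, the coins are independent with these probabilities. Thus $V(p)$ is the larger root of $H(w,1-w)=\frac12$, which is $0.88997\ldots$. The identified set is $[0,\,0.38997\ldots]$.

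In general, preferences identify the premium exactly when $V=v$ almost surely under $\theta$. This requires the problem to be degenerate.

**Proposition 3** (Point Identification). *$V(p)=v(p)$ if and only if (i) at most one $p_a$ is not a point mass, or (ii) some action $a$ satisfies $\min_{\operatorname{supp}p_a}u\ge\max_{\operatorname{supp}p_b}u$ for all $b\ne a$.*

*Proof.* In Appendix B. ■

## 5 Richer Feedback

Outcomes of different actions are sometimes logically related. A buyer who accepts one price would accept any lower price. Likewise, if the DM pulls several arms at once, an action is a set of arms, and overlapping actions must agree on the arms they share.

Both cases are covered by letting $\Omega$ be any nonempty subset of $\prod_aS_a$. Let $\mathcal P$ be the set of profiles with $\Pi(p)\ne\emptyset$, and define $m_p$ by the first equality in (1).

**Theorem 4** (Restricted Outcomes). *With these definitions, Theorems 1 and 2 hold for every nonempty $\Omega\subseteq\prod_aS_a$.*

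*Proof.* The proofs of Theorems 1 and 2 are written for this case. ■

With posted prices, the marginals determine the coupling. Then $\kappa_p=0$ and the premium is identified as zero. In contrast, suppose the DM can observe any $k-1$ of $k$ coins, and they always appear fair and independent. Then $m_p\equiv2^{-(k-1)}$, so a full bit per period can still be hidden.

## 6 Further Discussion

### 6.1 Related Literature

The classes $\mathcal C(\theta)$ are due to Piermont and Teper (2016, 2019). Related de Finetti theorems appear in Liu et al. (2023) and Kausik et al. (2024). These papers show that an exchangeable representative exists. Our results describe what the rest of its class can do.

The closest characterization to Theorem 1 is that of Gossner and Tomala (2006). They use an entropy inequality to describe long-run beliefs when one observer sees a process and another sees a fixed function of it. In our setting the second observer chooses each period which function to see, and must see an exactly prescribed distribution whatever she chooses. Applying the fixed-observer argument to each action bounds the mean entropy below by $\max_aH(p_a)$. The correct bound exchanges this maximum with the expectation. In the example after Remark 1, the fixed-observer bound is $\log3-\frac23$, backward processes have mean entropy $\log 3$, and the true minimum is $\log3-\frac13$.

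The idea of letting each block of periods describe the next is taken from Gossner et al. (2006); see also Cuff and Zhao (2011). There, an informed player sends the description through her actions. The direct analogue here is to send it through the choice of couplings, which gives a backward process. The new ingredient is Lemma 5, which reaches the rate $\kappa_p(Q)$. Each of its stages uses soft covering in the sense of Han and Verdú (1993). Making an approximation exact by adding a small nonnegative remainder is a device used by Kumar et al. (2014) and Yu and Tan (2020).

The integral in Corollary 1.1 was introduced by Shkel and Yadav (2023) and Compton et al. (2023) as a lower bound on the entropy of a single coupling, where it is generally not attained. Our necessity argument is a many-period version of theirs. The corollary shows that their bound is the exact answer to the dynamic problem.

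### 6.2 A Comment on Exchangeability

For predicting choices among plans, a modeler loses nothing by selecting the strongly exchangeable process. For predicting a patient DM's demand for forgone outcomes, this selection picks the lowest value consistent with the data. Assuming stationarity does not narrow the range, except possibly at its upper endpoint. Conversely, a positive premium is evidence against exchangeability that no ranking of plans could supply.

Our general construction uses very long blocks. The upper bound in Theorem 2 holds at every discount factor, but we claim that it is sharp only as $\delta\to1$.

## A Lemmas

Throughout, $\Omega\subseteq\prod_aS_a$ is as in Section 5. Let $\mathcal C_T(p)$ be the set of $\xi\in\Delta(\Omega^T)$ with $\xi(h)=p(h)$ for all histories of length $T$.

For finite measures on $\Omega^T$, write $\alpha\equiv\alpha'$ if they agree on all histories of length $T$. Such measures have the same total mass. Write $\alpha\preceq\alpha'$ if $\alpha+\eta\equiv\alpha'$ for some nonnegative measure $\eta$. Both relations are transitive. Both are preserved by sums, by nonnegative multiples, and by products of nonnegative measures on disjoint sets of periods. For $Q\in\Pi(p)$, membership of $\xi$ in $\mathcal C_T(p)$ means that $\xi\equiv Q^{\otimes T}$.

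**Lemma 1** (Atoms). *If $\xi\in\mathcal C_T(p)$, then $\xi(\omega^1,\ldots,\omega^T)\le\prod_nm_p(\omega^n)$.*

*Proof.* Apply linear programming duality to the definition of $m_p(\omega)$. It gives a linear combination $\varphi_\omega$ of the indicators of one-period histories such that $\varphi_\omega\ge\mathbf 1_{\{\omega\}}$ on $\Omega$, and $\mathbb E_Q[\varphi_\omega]=m_p(\omega)$ for $Q\in\Pi(p)$. The function $\prod_n\varphi_{\omega^n}(s_n)$ dominates the indicator of $(\omega^1,\ldots,\omega^T)$. It is a linear combination of indicators of histories, so its expectation under $\xi$ equals its expectation under $Q^{\otimes T}$. ■

**Lemma 2** (Side Information). *Let $O$ be a random variable with values in a finite set $\mathcal O$. Let $F_n^O$ be the distribution of $s_n$ given $(s_1,\ldots,s_{n-1},O)$. Then*
$$\frac1T\sum_{n\le T}\mathbb E\|F_n^O-F_n\|\le\sqrt{\frac{\log|\mathcal O|}{T}}.$$

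*Proof.* By the chain rule, the expected relative entropies of $F_n^O$ with respect to $F_n$ sum to the mutual information between $O$ and $(s_1,\ldots,s_T)$. This is at most $\log|\mathcal O|$. Apply Pinsker's and Jensen's inequalities. ■

**Lemma 3** (Decomposition). *Let $\zeta\in\mathcal C(\theta)$. The profile $\hat p$ of limiting outcome frequencies exists almost surely and has distribution $\theta$. For $\theta$-almost every $p$, the conditional process given $\hat p=p$ belongs to $\mathcal C(p)$.*

*Proof.* Assign one pair $(a_i,x_i)$ to each of finitely many distinct dates. Summing over outcomes at the other dates shows that the resulting event has probability $\int\prod_ip_{a_i}(x_i)\,d\theta$. In particular, each sequence $(s_{n,a})_n$ is a mixture of i.i.d. sequences, so $\hat p$ exists.

Fix a history $h$ and pairs $(a_i,x_i)_{i\le l}$, and expand
$$\mathbf 1_h\prod_{i\le l}\Big(\frac1T\sum_{n\le T}\mathbf 1\{s_{n,a_i}=x_i\}\Big).$$
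In all but a vanishing fraction of the terms, the $l$ dates are distinct and come after $h$. By bounded convergence,
$$\mathbb E\Big[\mathbf 1_h\prod_i\hat p_{a_i}(x_i)\Big]=\int p(h)\prod_ip_{a_i}(x_i)\,d\theta(p).$$
Moments determine a compactly supported measure. Hence $\zeta(h\cap\{\hat p\in dp\})=p(h)\,\theta(dp)$. The empty history gives the distribution of $\hat p$. The last claim follows because there are countably many histories. ■

The next lemma is the standard covering lemma of rate-distortion theory; see El Gamal and Kim (2011, Section 3.7) or Cuff et al. (2010).

**Lemma 4** (Covering). *Let $\mathcal F$ be finite, and let $\gamma\in\Delta(\mathcal F\times\Omega)$ have second marginal $Q$ and mutual information less than $r$. For every $\varepsilon>0$ and all large $L$, there is a map $c:\Omega^L\to\mathcal F^L$ with at most $2^{Lr}$ values and the following property. If $z\sim Q^{\otimes L}$ and $\ell$ is independent and uniform on $\{1,\ldots,L\}$, then the distribution of $(c_\ell(z),z_\ell)$ is within $\varepsilon$ of $\gamma$.*

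We now come to the main construction. Call the $N$ coordinates of $(\Omega^L)^N$ *slots*.

**Lemma 5** (Hidden Messages). *Let $Q\in\Pi(p)$, $r>0$, $\varepsilon\in(0,\frac13)$ and $L\in\mathbb N$ satisfy*
$$(1-2\varepsilon)\big(L\kappa_p(Q)-\log(1/\varepsilon)\big)>Lr.\tag{3}$$
*For all large $N$, there are a finite set $J$ with $|J|\ge2^{NLr}$, probabilities $\zeta_j$ on $(\Omega^L)^N$, and sets $G_j\subseteq(\Omega^L)^N$, for $j\in J$, such that:*

- *(a) $\zeta_j\in\mathcal C_{NL}(p)$.*
- *(b) $\zeta_j(G_j)\ge1-\varepsilon$.*
- *(c) In every $y\in G_j$, each $z\in\Omega^L$ fills at least $(1-2\varepsilon)NQ^{\otimes L}(z)$ slots.*
- *(d) No $y$ belongs to $G_j$ for more than $2^N$ values of $j$.*
- *(e) $H(\zeta_j)\ge NL\big((1-3\varepsilon)H(Q)-r-\varepsilon\big)$.*

*Proof.* **[Step 1: Parameters.]** Write $P=Q^{\otimes L}$, and list its support as $z^1,\ldots,z^k$. Let $m_t=\prod_{\ell\le L}m_p(z^t_\ell)$. By taking a product of couplings, choose a probability $R_t\equiv P$ with $R_t(z^t)=m_t$. Put
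$$q_t=(1-\varepsilon)P(z^t),\quad w_t=\varepsilon m_t,\quad\rho_t=\frac{q_t}{q_t+w_t},\quad d_t=(1-2\varepsilon)NP(z^t).$$
Then $0<\rho_t<1$ and $1/\rho_t\ge\varepsilon m_t/P(z^t)$. So by (3),
$$\sum_td_t\log(1/\rho_t)\ge(1-2\varepsilon)N\big(L\kappa_p(Q)-\log(1/\varepsilon)\big)>NLr.$$
Hence there is $\lambda\in(0,1)$, independent of $N$, with $\lambda\sum_td_t\log(1/\rho_t)=NLr$. Let $M_t=2\lceil\rho_t^{-\lambda d_t}\rceil$ and $M=\prod_tM_t$. Then
$$2\cdot2^{NLr}\le M\le4^k\,2^{NLr}.\tag{4}$$
Finally, fix $\beta\in(0,1)$, independent of $N$, with $(1+\beta)^{-k}\ge1-\varepsilon/4$. □

**[Step 2: Hashing.]** Fix $t$. Give each set $D\subseteq\{1,\ldots,N\}$ an independent uniform color $\chi_t(D)\in\{1,\ldots,M_t\}$. For a color $i$, define
$$f_{t,i}(D)=\frac{M_t}{1+\beta}\,\mathbf 1\{|D|\ge d_t,\ \chi_t(D)=i\}.$$
We claim that, for large $N$, the colors can be chosen so that
$$\sum_{D\subseteq E}f_{t,i}(D)\,\rho_t^{|D|}(1-\rho_t)^{|E\setminus D|}\le1\quad\text{for all }i\text{ and all }E\subseteq\{1,\ldots,N\}.\tag{5}$$

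We use the Chernoff bound: a sum of independent variables in $[0,b]$ with mean at most $\mu$ exceeds $(1+\beta)\mu$ with probability at most $\exp(-\beta^2\mu/(3b))$. Without the factor $M_t/(1+\beta)$, the sum in (5) is of this form, with $b=\rho_t^{d_t}$ and $\mu=1/M_t$. Since $M_t\le4\rho_t^{-\lambda d_t}$, the probability that (5) fails is at most
$$2^NM_t\exp\big(-\beta^2\rho_t^{-(1-\lambda)d_t}/12\big).$$
This tends to zero, because $d_t$ is a positive multiple of $N$. Fix colorings that satisfy (5) for every $t$. □

**[Step 3: Reweighting.]** Label the slots independently. With probability $q_t$, a slot receives label $t$ and content $z^t$. With the remaining probability $\varepsilon$, it receives label $*$ and a content drawn from $P$. The vector $Y$ of contents has distribution $P^{\otimes N}$. Let $D_t$ be the set of slots with label $t$.

For each of the $M$ vectors of colors $j=(j_1,\ldots,j_k)$, and for $0\le t\le k$, define a nonnegative measure by
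$$\alpha_j^t(y)=\mathbb E\Big[\mathbf 1\{Y=y\}\prod_{l\le t}f_{l,j_l}(D_l)\Big].$$
Thus $\alpha_j^0=P^{\otimes N}$. Write $\alpha_j=\alpha_j^k$.

Let $B_t=\varepsilon P+\sum_{l>t}q_le_{z^l}$. Summing over the possible label sets gives
$$\alpha_j^t=\sum_{D_1,\ldots,D_t\text{ disjoint}}\ \Big(\bigotimes_{l\le t}f_{l,j_l}(D_l)\,(q_le_{z^l})^{\otimes D_l}\Big)\otimes B_t^{\otimes(D_1\cup\cdots\cup D_t)^c},\tag{6}$$
where each exponent names the slots on which the factor is placed. □

**[Step 4: Domination.]** We show that $\alpha_j^t\preceq\alpha_j^{t-1}$. Abbreviate $e=e_{z^t}$ and $f=f_{t,j_t}$. Replacing $\varepsilon P$ by $\varepsilon R_t$ in $B_t$ gives
$$B_t\equiv w_te+B',\qquad B'=\varepsilon(R_t-m_te)+\sum_{l>t}q_le_{z^l}\ge0.$$
Consequently $B_{t-1}=q_te+B_t\equiv(q_t+w_t)e+B'$. For any set $X$ of slots,
$$
\begin{aligned}
\sum_{D\subseteq X}f(D)\,(q_te)^{\otimes D}\otimes B_t^{\otimes X\setminus D}
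&\equiv\sum_{E\subseteq X}\Big(\sum_{D\subseteq E}f(D)\,q_t^{|D|}w_t^{|E\setminus D|}\Big)\,e^{\otimes E}\otimes B'^{\,\otimes X\setminus E}\\
&\le\sum_{E\subseteq X}(q_t+w_t)^{|E|}\,e^{\otimes E}\otimes B'^{\,\otimes X\setminus E}\\
&=\big((q_t+w_t)e+B'\big)^{\otimes X}\ \equiv\ B_{t-1}^{\otimes X}.
\end{aligned}
$$
The inequality is pointwise, and follows from (5) and $B'\ge0$. Apply this inside (6), for fixed $D_1,\ldots,D_{t-1}$, with $X$ the set of remaining slots. This gives $\alpha_j^t\preceq\alpha_j^{t-1}$.

By transitivity, $\alpha_j\preceq P^{\otimes N}$. So there is a measure $\zeta_j\ge\alpha_j$ with $\zeta_j\equiv P^{\otimes N}$. It is a probability and satisfies (a). In particular, the total mass $|\alpha_j|$ is at most one. □

**[Step 5: Selecting the messages.]** Averaging over all $M$ vectors $j$,
$$\frac1M\sum_j|\alpha_j|=(1+\beta)^{-k}\Pr\big(|D_t|\ge d_t\text{ for all }t\big).$$
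Since $q_t>d_t/N$, the law of large numbers makes this at least $1-\varepsilon/2$ for large $N$. Let $J=\{j:|\alpha_j|\ge1-\varepsilon\}$. Markov's inequality applied to $1-|\alpha_j|$, together with (4), gives $|J|\ge M/2\ge2^{NLr}$.

Let $G_j$ be the support of $\alpha_j$. Then (b) holds, and (c) follows from the requirement $|D_t|\ge d_t$. If $y\in G_j$, some labeling compatible with $y$ has $\chi_t(D_t)=j_t$ for all $t$. A compatible labeling is determined by $y$ and the set of slots labeled $*$. This proves (d).

For $y\in G_j$, property (c) gives
$$\alpha_j(y)\le MP^{\otimes N}(y)\le M\prod_tP(z^t)^{d_t}=M\,2^{-(1-2\varepsilon)NLH(Q)}.$$
By concavity of entropy, (4), and the inequality $x\log x\ge-1$,
$$H(\zeta_j)\ge|\alpha_j|\,H\big(\alpha_j/|\alpha_j|\big)\ge(1-\varepsilon)(1-2\varepsilon)NLH(Q)-NLr-2k-1.$$
This proves (e) for large $N$. ■

## B Proofs of the Main Results

### B.1 Forecasts

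*Proof of Theorem 1.*

**[Step 1: Necessity.]** Let $\xi\in\mathcal C_T(p)$. The mean of $\Lambda_T(\xi)$ is the average distribution of $s_1,\ldots,s_T$, which lies in $\Pi(p)$. By the chain rule and Lemma 1,
$$\int H\,d\Lambda_T(\xi)=\frac1TH(\xi)\ge\frac1T\sum_{n\le T}\mathbb E\Big[\log\frac1{m_p(s_n)}\Big].$$
This is (ENT). Both conditions pass to limits, since $m_p$ is positive on the support of every coupling. □

**[Step 2: Reductions.]** For sufficiency, it is enough to find $\xi_i\in\mathcal C_{T_i}(p)$ with $\Lambda_{T_i}(\xi_i)\to\Lambda$. To see this, concatenate $iT_{i+1}$ independent copies of $\xi_i$, for $i=1,2,\ldots$ in turn. The resulting process lies in $\mathcal C(p)$, and its forecasts within a copy are those of that copy. As the horizon grows, the weight of the last, incomplete copy vanishes, and so does the weight of each fixed $\xi_i$. Hence its forecast distributions converge to $\Lambda$.

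The set of $\Lambda$ that can be approximated in this way is closed, so we may perturb $\Lambda$. First, partition $\Delta(\Omega)$ into finitely many small cells and collapse each to its conditional mean. This preserves $Q$ and does not raise $I(\Lambda)$. If now $I(\Lambda)=0$, then $\Lambda=e_Q$, which the i.i.d. process attains. Otherwise, replace each $F$ by $(1-\tau)F+\tau Q$ for a small $\tau>0$. This preserves $Q$ and multiplies $I(\Lambda)$ by at most $1-\tau$.

We may therefore assume that $\Lambda$ has finite support $\mathcal F$ and that $I(\Lambda)<\kappa_p(Q)$. Put $\gamma(F,\omega)=\Lambda(F)F(\omega)$. Its mutual information is $I(\Lambda)$. □

**[Step 3: Chaining blocks.]** Take $\varepsilon\in(0,\frac13)$ small enough that $r=I(\Lambda)+\varepsilon$ is less than $(1-2\varepsilon)\kappa_p(Q)$. Choose $L\ge1/\varepsilon$ large enough for Lemma 4 and (3), and then $N$ large enough for Lemma 5.

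Since $|J|\ge2^{NLr}$, the $N$-tuples of values of $c$ can be encoded injectively in $J$. For $y=(y_1,\ldots,y_N)\in(\Omega^L)^N$, let $j(y)$ be the code of $(c(y_1),\ldots,c(y_N))$.

Let $K=\lceil1/\varepsilon\rceil$ and $T=KNL$. Draw blocks $Y^K,\ldots,Y^1$ in reverse order. Given the later blocks, draw $Y^b$ from $\zeta_{j^b}$, where $j^K\in J$ is fixed and $j^b=j(Y^{b+1})$ for $b<K$. Let $\xi$ be the distribution of $(s_1,\ldots,s_T)=(Y^1,\ldots,Y^K)$.

By (a), any history $h$ within block $b$ has probability $p(h)$ conditional on the later blocks. Hence $\xi\in\mathcal C_T(p)$. By (e) and the chain rule in reverse order,
$$\frac1TH(\xi)\ge(1-3\varepsilon)H(Q)-I(\Lambda)-2\varepsilon=\int H\,d\Lambda-o(1).\tag{7}$$
Here and below, $o(1)$ refers to $\varepsilon\to0$. □

**[Step 4: Reading the messages.]** If $Y^b\in G_{j^b}$, let $O_b$ be the position of $j^b$ in the list $\{j:Y^b\in G_j\}$, under a fixed ordering of $J$. Otherwise let $O_b=0$. By (d), the vector $O=(O_1,\ldots,O_K)$ takes at most $(2^N+1)^K\le2^{2\varepsilon T}$ values.

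If period $n$ is the $\ell$-th period of a slot with content $z$, set $\Phi_n^*=c_\ell(z)$. Set $\Phi_n=\Phi_n^*$ if $n$ lies in a block $b\ge2$ with $O_{b-1}\ne0$. Otherwise let $\Phi_n$ be a fixed element of $\mathcal F$. When $O_{b-1}\neq0$, the pair $(Y^{b-1},O_{b-1})$ determines $j^{b-1}=j(Y^b)$. So $\Phi_n$ is a function of $(s_1,\ldots,s_{n-1},O)$.

Let $\nu$ be an independent, uniformly chosen period. By (b) and (c), the slot containing $\nu$ has content $z$ with probability at least $(1-3\varepsilon)Q^{\otimes L}(z)$. By Lemma 4, the distribution of $(\Phi_\nu^*,s_\nu)$ is therefore within $4\varepsilon$ of $\gamma$. Also, $\Pr(\Phi_\nu\ne\Phi^*_\nu)\le1/K+\varepsilon\le2\varepsilon$. Hence
$$\|\operatorname{law}(\Phi_\nu,s_\nu)-\gamma\|\le6\varepsilon.\tag{8}$$
□

**[Step 5: Identifying the forecasts.]** Let $F^\Phi$ be the conditional distribution of $s_\nu$ given $\Phi_\nu$. By (8), the distribution of $F^\Phi$ converges to $\Lambda$, and
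$$H(s_\nu\mid\Phi_\nu)=\int H\,d\Lambda+o(1).$$
On the other hand, (7) gives
$$H(s_\nu\mid\nu,s_1,\ldots,s_{\nu-1},O)=\frac1TH(s_1,\ldots,s_T\mid O)\ge\frac1TH(\xi)-2\varepsilon\ge\int H\,d\Lambda-o(1).$$
The variables in the second conditioning determine $\Phi_\nu$. So the difference between the two conditional entropies is the expected relative entropy of $F_\nu^O$ with respect to $F^\Phi$. This difference is nonnegative and at most $o(1)$.

By Pinsker's inequality, $\mathbb E\|F_\nu^O-F^\Phi\|\to0$. By Lemma 2, $\mathbb E\|F_\nu^O-F_\nu\|\le\sqrt{2\varepsilon}$. Thus the distribution of $F_\nu$, which is $\Lambda_T(\xi)$, converges to $\Lambda$ as $\varepsilon\to0$. ■

*Proof of Corollary 1.1.* For $Q\in\Pi(p)$, equation (1) gives
$$\mathbb E_Q\Big[\log\frac1{m_p}\Big]=\int_0^\infty Q\big(p_a(\omega_a)<2^{-t}\text{ for some }a\big)\,dt.$$
This is at least the stated integral, so (ENT) gives the lower bound.

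Equality holds for a coupling $Q$ under which the variables $p_a(\omega_a)$ are comonotone. Since $Q\le m_p$, the integral lies in $[0,H(Q)]$. It is therefore the mean entropy of some mixture of $e_Q$ and the distribution of $e_\omega$ with $\omega\sim Q$. Theorem 1 attains this mixture, and the chain rule completes the proof. ■

### B.2 Values

*Proof of Theorem 2.* Write $A_T(\zeta)=\int g\,d\Lambda_T(\zeta)$ for the optimal $T$-period average payoff under full feedback. We have
$$W_\delta(\zeta)=\sum_{T\ge1}(1-\delta)^2T\delta^{T-1}A_T(\zeta).\tag{9}$$
The weights sum to one. If $A_T(\zeta)$ converges, then $W_\delta(\zeta)$ has the same limit as $\delta\to1$.

**[Step 1: Known profiles.]** The maximum of $\int g\,d\Lambda$ over attainable $\Lambda$ is $V(p)$. In one direction, draw $F\sim\Lambda$ and $\omega\sim F$, and let $\hat a$ be a best action at $F$. Then $H(\omega\mid\hat a)\ge\int H\,d\Lambda$, so $(\hat a,\omega)$ is feasible in (2). In the other, take a feasible $(\hat a,\omega)$ and let $\Lambda$ be the distribution of the posterior given $\hat a$. It satisfies (ENT), and $\int g\,d\Lambda\ge\mathbb E[u(\omega_{\hat a})]$.

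Let $V_T(p)$ be the largest expected average payoff over all $\xi\in\mathcal C_T(p)$ and all of the finitely many pure $T$-period full-feedback strategies. By Theorem 1, $V_T(p)\le V(p)$ and $V_T(p)\to V(p)$.

The correspondence $p\mapsto\mathcal C_T(p)$ has nonempty values and a compact graph, and the payoff is continuous. So the measurable maximum theorem (Aliprantis and Border, 2006, Chapter 18) provides Borel maximizers $(\xi_T(p),\sigma_T(p))$. In particular $V$ is Borel, and $\int V_T\,d\theta\to\int V\,d\theta$. □

**[Step 2: Parts 1 and 2.]** By Lemma 3, the payoff of a strategy under $\zeta\in\mathcal C(\theta)$ is a $\theta$-average of its payoffs under members of $\mathcal C(p)$. So $A_T(\zeta)\le\int V\,d\theta$, and (9) gives the upper bound in part 1. The lower bound holds because every plan is available under full feedback.

If $\zeta$ is exchangeable, it is i.i.d. conditional on a random distribution on $\Omega$, whose marginals are $\hat p$. Even a DM who knows this distribution earns only $v(\hat p)$ per period. Hence $W_\delta(\zeta)\le\int v\,d\theta$. An exchangeable member $\zeta^0$ exists: draw $p$ from $\theta$, then draw the periods independently from $\xi_1(p)$.

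A plan can sample each action $l$ times and then keep the one with the best sample mean. Letting $\delta\to1$ and then $l\to\infty$ gives $\liminf_{\delta\to1}U_\delta(\theta)\ge\int v\,d\theta$. Therefore $U_\delta(\theta)\to\int v\,d\theta$. This proves part 2, and shows that all premia lie in $[0,\Gamma(\theta)]$. □

**[Step 3: The upper endpoint.]** Let $\mathcal O_T$ be the finite set of lists of pure strategies for horizons $1,\ldots,T$. Choose integers $n_T\ge T+1+\log|\mathcal O_{T+1}|$. Define $\zeta^*\in\mathcal C(\theta)$ by drawing $p$ from $\theta$ and then running stages $T=1,2,\ldots$. Stage $T$ consists of $n_T$ copies of $\xi_T(p)$, and all copies are independent given $p$.

Consider a horizon $n$ in stage $T+1$, so that $n\ge Tn_T$. Suppose the DM is told $O=(\sigma_1(p),\ldots,\sigma_{T+1}(p))$. She can then earn an expected average payoff of $\int V_l\,d\theta$ in each complete copy of stage $l$. The incomplete copy has weight at most $1/T$, and the weight of each fixed stage vanishes. So her average payoff tends to $\int V\,d\theta$.

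Now $\log|\mathcal O_{T+1}|/n\le1/T$ and $g$ is Lipschitz. By Lemma 2, withholding $O$ costs a vanishing amount. Together with Step 2, this gives $A_n(\zeta^*)\to\int V\,d\theta$. So $\zeta^*$ has premium $\Gamma(\theta)$. □

**[Step 4: Intermediate values and stationarity.]** The set $\mathcal C(\theta)$ is convex. Suppose $A_n$ converges for two of its members. Then, for a mixture of the two, $A_n$ converges to the corresponding mixture of the limits. This is Lemma 2 with $O$ naming the component.

For a stationary process, $\mathbb E[g(F_n)]$ is nondecreasing in $n$ because $g$ is convex, so $A_n$ converges. This applies to $\zeta^0$. Mixtures of $\zeta^0$ and $\zeta^*$ therefore give every premium in $[0,\Gamma(\theta)]$.

Finally, fix $T$. Draw $p$ from $\theta$, concatenate independent copies of $\xi_T(p)$, and delete an independent, uniform number of initial periods from $\{0,\ldots,T-1\}$. The result is stationary and lies in $\mathcal C(\theta)$. Apply Lemma 2, with $O$ consisting of $\sigma_T(p)$ and the number of deleted periods. It shows that the premium is at least $\int(V_T-v)\,d\theta$, which tends to $\Gamma(\theta)$. Mixing with $\zeta^0$ preserves stationarity and gives all of $[0,\Gamma(\theta))$. ■

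*Proof of Proposition 3.* Under (i), there is a single coupling $Q$, and $m_p=Q$. The constraint in (2) then makes $\hat a$ independent of $\omega$, so $V(p)=v(p)$. Under (ii), one action is best at every possible $\omega$, and the same conclusion holds.

Suppose both fail, and let $Q$ be the independent coupling. At each $\omega$ in its support, at least two of the factors $p_a(\omega_a)$ are less than one. So $Q(\omega)<m_p(\omega)$, and $\kappa_p(Q)>0$.

Let $a$ attain $v(p)$. Since (ii) fails, there are $b\ne a$ and $\omega^*\in\operatorname{supp}Q$ with $u(\omega^*_b)>u(\omega^*_a)$. Let $\hat a=b$ with probability $\tau$ when $\omega=\omega^*$, and let $\hat a=a$ otherwise. For small $\tau>0$ we have $H(\hat a)\le\kappa_p(Q)$. Hence
$$H(\omega\mid\hat a)\ge H(Q)-\kappa_p(Q)=\mathbb E_Q\Big[\log\frac1{m_p}\Big].$$
So $(\hat a,\omega)$ is feasible in (2), and its payoff exceeds $v(p)$. ■

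## References

Charalambos D. Aliprantis and Kim C. Border. *Infinite Dimensional Analysis.* Springer, third edition, 2006.

Spencer Compton, Dmitriy Katz, Benjamin Qi, Kristjan Greenewald, and Murat Kocaoglu. Minimum-entropy coupling approximation guarantees beyond the majorization barrier. In *Proceedings of AISTATS*, PMLR 206, pages 10445–10469, 2023.

Paul Cuff and Lei Zhao. Coordination using implicit communication. 2011. arXiv:1108.3652.

Paul Cuff, Haim Permuter, and Thomas Cover. Coordination capacity. *IEEE Transactions on Information Theory*, 56(9):4181–4206, 2010.

Abbas El Gamal and Young-Han Kim. *Network Information Theory.* Cambridge University Press, 2011.

Olivier Gossner and Tristan Tomala. Empirical distributions of beliefs under imperfect observation. *Mathematics of Operations Research*, 31(1):13–30, 2006.

Olivier Gossner, Penélope Hernández, and Abraham Neyman. Optimal use of communication resources. *Econometrica*, 74(6):1603–1636, 2006.

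Te Sun Han and Sergio Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3):752–772, 1993.

Chinmaya Kausik, Kevin Tan, and Ambuj Tewari. Leveraging offline data in linear latent contextual bandits. 2024. arXiv:2405.17324.

Gowtham R. Kumar, Cheuk Ting Li, and Abbas El Gamal. Exact common information. In *IEEE International Symposium on Information Theory*, 2014.

Yueyang Liu, Xu Kuang, and Benjamin Van Roy. A definition of non-stationary bandits. 2023. arXiv:2302.12202.

Evan Piermont and Roee Teper. Plans of action. May 2016. *Working paper.*

Evan Piermont and Roee Teper. Exploration and correlation. *Games and Economic Behavior*, 116:96–104, 2019.

Yanina Y. Shkel and Anuj Kumar Yadav. Information spectrum converse for minimum entropy couplings and functional representations. 2023. arXiv:2305.05745.

Lei Yu and Vincent Y. F. Tan. Exact channel synthesis. *IEEE Transactions on Information Theory*, 66(5):2799–2818, 2020.
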